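# Many-Timescale Linear Stochastic Approximation: When Does Each Iterate Pay Only for Its Own Stepsize?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon, Dotson, Chen and Xie showed that in linear two-timescale stochastic approximation with constant stepsizes, the stationary variance of each iterate is of the order of its own stepsize. We determine exactly when this law holds. We allow any family of positive definite stepsize matrices, and hence any number of timescales with any ratios. The law holds if and only if the mean matrix lies in the *interior* of the set of matrices that are stable for the whole family. The same condition is equivalent to a uniform $O(1/n)$ variance for averaged iterates, and to convergence under Markovian noise with a stepsize threshold independent of the ratios. Our upper bounds depend on the stepsize ratios, the dimension and the number $K$ of timescales only through one resolvent norm $\kappa$. Conversely, a variance constant $V$ forces $\kappa\le (CV)^K$, which is sharp up to the absolute constant $C$. For two timescales, the standard Hurwitz assumption is therefore necessary, and without it the law fails by at least the ratio of the stepsizes.

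## 1 Introduction

Many stochastic approximation (SA) algorithms move different coordinates at different speeds. Examples include gradient temporal-difference learning, primal–dual methods, and methods with layerwise or preconditioned steps. In the linear case with constant stepsizes, and with the target shifted to the origin, they take the form
$$
z_{t+1}=z_t-D\big[(J+W(\xi_t))z_t+\varepsilon(\xi_t)\big],\qquad z_t\in\mathbb R^d. \tag{1}
$$
Here $D\succ0$ is the stepsize matrix, $J$ is the mean matrix, and $W,\varepsilon$ are centered noises driven by a Markov chain $(\xi_t)$.

Two-timescale SA is the case $z=(x,y)$ and $D=\operatorname{diag}(\alpha I,\beta I)$ with $\alpha<\beta$. Kwon, Dotson, Chen and Xie [13] study it for small $\alpha/\beta$, under the standard assumption that
$$
-J_{22}\ \text{ and }\ -\Delta\ \text{ are Hurwitz},\qquad \Delta:=J_{11}-J_{12}J_{22}^{-1}J_{21}. \tag{H}
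$$
They find that $x$ inherits a bias of order $\beta$ from $y$. The stationary variances, however, are $O(\alpha)$ for $x$ and $O(\beta)$ for $y$, up to logarithms. We call this the *own-stepsize law*.

We ask what makes the law true: **for which mean matrices and which families of stepsizes does every iterate have variance of the order of its own stepsize?** Timescale separation is not needed, as we will see. Stability is not enough either. Section 4 gives a system that is stable for every ratio, but whose slow variance is at least $\beta$ however small $\alpha$ is.

**Our Contributions.**

- We characterize the law for every family of stepsize matrices. It holds exactly when stability over the family survives all small perturbations of $J$ (Theorem 3.1). Two other conclusions of the theory, on convergence and on averaging, are equivalent to it.
- We prove variance, bias and averaging bounds under Markovian noise for an arbitrary $D\succ0$, with absolute constants and no logarithms (Theorem 3.2). As a by-product, we remove the term $\sqrt{\beta^2/\alpha}$ from the averaging bound of [13], which was left open there.
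- We prove quantitative converses (Theorem 3.4). For two timescales they give a dichotomy: either (H) holds, or the law fails by a factor of order at least $\beta/\alpha$ (Corollary 3.5).

### 1.1 Related Work

**Two-Timescale SA.** For diminishing stepsizes, the scaling of each iterate with its own stepsize goes back to Konda and Tsitsiklis [12], with finite-time versions in [5, 10]. For constant stepsizes the closest work is [13], which extends the single-timescale bias analysis of [9]. These two-timescale results all assume (H).

For nonlinear recursions, Lamouri, Baudry and Gast [14] show that the slow mean-squared error can be of the order of the fast stepsize. Madhusudanarao and Singh [16] approximate the stationary covariance of smooth recursions uniformly in the ratio. Their error is $O(\beta^{3/2})$, which can exceed the slow variance itself. In the linear case our error on the slow block is $O(\alpha\sqrt\beta)$. We know of no earlier necessary condition for the law.

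**Robust Stability.** Stability of $-DJ$ for all positive diagonal $D$ is called D-stability. Khalil and Kokotović [11] connected it to multiparameter singular perturbations. The interior of the set of D-stable matrices was studied by Hartfiel [6] and Abed [1], and frequency-domain tests for it appear in [15]. Our $1/\kappa$ is a complex stability radius in the sense of [8].

For a single timescale, relations between robustness, Lyapunov equations and the response to noise are well known [2, 7]. Applied to $DJ$ as one matrix, they do not resolve the separate timescales. Our bounds do, and they remain uniform as $D$ degenerates.

## 2 Problem Setup

Write $\alpha$ and $\beta$ for the smallest and largest eigenvalues of $D$. Let $\Pi_a$ be the orthogonal projector onto the eigenspaces of $D$ with eigenvalue at most $a$. The *number of timescales* $K\le d$ is the number of intervals $(2^{j-1},2^j]$, $j\in\mathbb Z$, that contain an eigenvalue of $D$.

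**Assumption 1.** $(\xi_t)_{t\in\mathbb Z}$ is a stationary Markov chain on a countable space, with kernel $P$ and invariant law $\pi$, and
$$
\tau:=2+\sum_{n\ge1}\sup_\xi\|P^n(\xi,\cdot)-\pi\|_1<\infty .
$$

**Assumption 2.** $\|J\|\le1$, $\|W\|_\infty\le1$, $\|\varepsilon\|_\infty\le\sigma$, $\pi W=0$ and $\pi\varepsilon=0$.

Both assumptions are in force throughout. The bounds by $1$ are a normalization, since a common factor of $J,W,\varepsilon$ can be moved into $D$. The geometric mixing assumed in [13] implies $\tau<\infty$. Unlike [13], we take the chain to be stationary.

The simplest noise is the *sign noise* in a unit direction $v$. It has $W=0$ and $\varepsilon(\xi_t)=\xi_tv$, where the $\xi_t$ are independent uniform signs.

Let $\mathcal F_t$ be generated by $(\xi_r)_{r\le t}$ and by auxiliary randomness independent of the chain. A *run* is an adapted, square-integrable solution of (1). A *stationary run* is one defined on $\mathbb Z$ for which $(z_t,\xi_t)$ is stationary.

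**Definition 1.** The *condition number* of $(J,D)$ is
$$
\kappa=\kappa(J,D):=\sup_{\operatorname{Re}s\ge0}\big\|(J+sD^{-1})^{-1}\big\| .
$$
It is finite exactly when $-DJ$ is Hurwitz, and Assumption 2 gives $\kappa\ge1$.

**Definition 2.** If $-DJ$ is Hurwitz, let $\Sigma_J(\Gamma)$ be the solution of $DJ\Sigma+\Sigma J^\top D=D\Gamma D$. The *variance constant* is
$$
V(J,D):=\sup_{|v|=1}\ \sup_{a>0}\ a^{-1}\operatorname{Tr}\big(\Pi_a\Sigma_J(vv^\top)\big).
$$
Both $\kappa$ and $V$ are unchanged when $D$ is multiplied by a positive scalar.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_\infty$ for the supremum of either over $\xi$. We set $|z|_{D^{-1}}^2=z^\top D^{-1}z$, and $\mathbb V(\cdot)$ denotes a covariance matrix. The letters $c,C$ denote positive absolute constants.

## 3 Main Results

### 3.1 Characterization of the Law

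Let $\mathcal D$ be any nonempty set of positive definite matrices that is closed under multiplication by positive scalars. Define
$$
\mathcal S(\mathcal D):=\{J'\in\mathbb R^{d\times d}:\ -DJ'\text{ is Hurwitz for all }D\in\mathcal D\}.
$$
A property holds *uniformly on $\mathcal D$* if, for every $\tau_0$, there are $\beta_0>0$ and $C_0<\infty$ such that it holds for all $D\in\mathcal D$ with $\beta\le\beta_0$ and all noises with $\tau\le\tau_0$.

**Theorem 3.1.** *The following are equivalent.*

- **(a)** *$J$ is an interior point of $\mathcal S(\mathcal D)$.*
- **(b)** *$\sup_{D\in\mathcal D}\kappa(J,D)<\infty$.*
- **(c)** *(Own-stepsize law.) Uniformly on $\mathcal D$, there is a stationary run with $\operatorname{Tr}\mathbb V(\Pi_az_0)\le C_0\sigma^2a$ for all $a>0$.*
- **(d)** *(Averaging.) Uniformly on $\mathcal D$, there is a stationary run with $\operatorname{Tr}\mathbb V\big(\frac1n\sum_{t=0}^{n-1}z_t\big)\le C_0\sigma^2/n$ for all $n\ge1$.*
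- **(e)** *(Forgetting.) Uniformly on $\mathcal D$, any two runs driven by the same chain satisfy $\mathbb E|z_t-z_t'|^2\to0$.*

*Moreover, (c) and (d) each imply the rest even if assumed only for sign noises.*

If block $k$ of the iterate has stepsize $\alpha_k$, then (c) says that its variance is $O(\alpha_k)$.

When $\mathcal D$ is semialgebraic, for instance the set of all positive diagonal matrices, $\mathcal S(\mathcal D)$ is semialgebraic too, so its boundary has measure zero. For almost every $J$, stability over such a family therefore implies the law. The exceptions include natural saddle-point problems (Example 2).

### 3.2 Variance, Bias and Averaging

**Theorem 3.2.** *Let $D\succ0$ satisfy $\kappa^2\tau\beta\le c$. Then any two runs driven by the same chain satisfy*
$$
\mathbb E|z_t-z'_t|^2_{D^{-1}}\le12\kappa^2e^{-\alpha t/(6\kappa^2)}\,\mathbb E|z_0-z_0'|_{D^{-1}}^2. \tag{2}
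$$
*There is a unique stationary run $z^\circ$. For all $a>0$ and $n\ge1$,*
$$
\mathbb V(z^\circ_0)\preceq C\kappa^2\tau\sigma^2D,\qquad \operatorname{Tr}\mathbb V(\Pi_az_0^\circ)\le C\kappa^2\tau\sigma^2a, \tag{3}
$$
$$
\operatorname{Tr}\mathbb V\Big(\frac1n\sum_{t=0}^{n-1}z^\circ_t\Big)\le \frac{C\kappa^2\tau\sigma^2}{n}. \tag{4}
$$
*Let $\Gamma_0:=\lim_n\frac1n\mathbb V\big(\sum_{t=0}^{n-1}\varepsilon(\xi_t)\big)$ and $B(D):=J^{-1}\sum_{n\ge1}\mathbb E[W(\xi_n)D\varepsilon(\xi_0)]$. Then*
$$
\big\|D^{-1/2}\big(\mathbb V(z_0^\circ)-\Sigma_J(\Gamma_0)\big)D^{-1/2}\big\|\le C\kappa^3\tau^2\sigma^2\sqrt\beta, \tag{5}
$$
$$
|\mathbb Ez_0^\circ-B(D)|\le C\kappa^2\tau^2\sigma\beta^2. \tag{6}
$$

Lemma A.1 gives $\Sigma_J(\Gamma_0)\succeq\lambda_{\min}(\Gamma_0)D/(4\pi)$. So if $\Gamma_0\succ0$ and $\beta$ is small, (5) shows that the covariance is comparable to $D$ from below as well.

Since $B(D)$ is linear in $D$, one extrapolation step cancels the leading bias for any number of timescales.

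**Corollary 3.3.** *Suppose $2D$ satisfies the condition of Theorem 3.2. Let $\tilde z^D:=\frac1n\sum_{t=t_0}^{t_0+n-1}z_t$, and define $\tilde z^{2D}$ likewise from the same $z_0$. Put $\mathcal E:=\kappa^2\frac\beta\alpha e^{-\alpha t_0/(6\kappa^2)}(\mathbb E|z_0|^2+\sigma^2)$. Then*
$$
\mathbb E|\tilde z^D|^2\le C\Big(\frac{\kappa^2\tau\sigma^2}n+(\kappa\tau\beta)^2\sigma^2+\mathcal E\Big),
$$
$$
\mathbb E|2\tilde z^D-\tilde z^{2D}|^2\le C\Big(\frac{\kappa^2\tau\sigma^2}n+(\kappa\tau\beta)^4\sigma^2+\mathcal E\Big).
$$

### 3.3 Converse Bounds

**Theorem 3.4.** *Let $-DJ$ be Hurwitz.*

1. *If $V(J,D)\le V_0$ with $V_0\ge1$, then $\kappa\le(252V_0)^K$. For every $K\ge1$ and $V_0\ge4$, some instance has $V(J,D)\le V_0$ and $\kappa\ge(V_0/4)^K$.*
2. *If every sign noise admits a stationary run with $\operatorname{Tr}\mathbb V\big(\frac1n\sum_{t=0}^{n-1}z_t\big)\le C_0/n$ for all $n$, then $\kappa\le250C_0$.*
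3. *There is a real matrix $E$ with $\|E\|\le4\kappa^{-1/2}$ such that $-D(J-E)$ is not Hurwitz.*
4. *If $200\kappa^{-1/2}\le\beta\le1$, there is a noise with $\tau\le4$ and two runs for which $\mathbb E[z_t-z'_t]\not\to0$.*

Together with Lemma A.1, part 1 gives
$$
\tfrac14\sqrt{V}\le\kappa\le(252\max\{V,1\})^K.
$$
Examples 3 and 4 show that both ends are sharp up to the numerical constants. We do not determine the exact power of $\kappa$ in the stepsize threshold. Theorem 3.2 and part 4 place it between $\kappa^{-2}$ and $\kappa^{-1/2}$.

### 3.4 Two Timescales

For $\rho\in(0,1)$, let $\mathcal D_\rho:=\{\operatorname{diag}(\alpha I,\beta I):0<\alpha\le\rho\beta\}$.

**Corollary 3.5.** *The conditions of Theorem 3.1 hold on some $\mathcal D_\rho$ if and only if (H) holds.*

*Suppose instead that $J\in\mathcal S(\mathcal D_\rho)$ but (H) fails. Then there are a sign noise and $c_J>0$ such that, for all sufficiently small $\alpha/\beta$, every stationary run satisfies*
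$$
\frac{\operatorname{Tr}\mathbb V(x_0)}\alpha+\frac{\operatorname{Tr}\mathbb V(y_0)}\beta\ \ge\ c_J\,\frac\beta\alpha .
$$

**Remark 1.** If $Q\succ0$ solves $QX+X^\top Q=I$, then $\|(X+s)^{-1}\|\le2\|Q\|$ for $\operatorname{Re}s\ge0$. In the notation of [13], Lemma A.7 therefore gives $\kappa\le C\kappa_x\kappa_y$ when $\alpha/\beta\le c/(\kappa_x\kappa_y^2)$. Theorem 3.2 then applies if $\beta\tau J_{\max}\le c/(\kappa_x\kappa_y)^2$.

This is the stepsize condition of [13], with $\tau$ replacing a mixing time that grows like $\log(1/\alpha)$. Thus $\alpha$ may tend to zero at fixed $\beta$. Corollary 3.3 shows that the term $\sqrt{\beta^2/\alpha}/n$ in their bound for the averaged fast iterate is not needed.

## 4 Examples

**Example 1 (no separation).** Suppose $QJ+J^\top Q\succeq2\mu I$ for some $Q\succ0$ that commutes with $D$. Then $\operatorname{Re}u^*Q(J+sD^{-1})u\ge\mu|u|^2$, so $\kappa\le\|Q\|/\mu$. With $Q=I$, strongly monotone problems obey the law for *all* positive definite stepsize matrices. This includes on-policy linear TD(0) [18] with an arbitrary fixed preconditioner.

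**Example 2 (stability is not enough).** Gradient descent–ascent on $x^2/4+xy/2$ has
$$
J=\frac12\begin{pmatrix}1&1\\-1&0\end{pmatrix}.
$$
The matrix $DJ$ has positive trace and determinant for every positive diagonal $D$, so $-DJ$ is Hurwitz. For $v=(0,1)$, the diagonal entries of the Lyapunov equation read $\Sigma_{11}+\Sigma_{12}=0$ and $-\Sigma_{12}=\beta$. By Lemma A.5, the variance of $x$ is at least $\beta$ for every $\alpha$.

**Example 3 (the factor $\kappa^2$ is needed).** Let $0<\theta<1$, $\alpha\le\theta\beta$ and
$$
J=\frac12\begin{pmatrix}1&1\\0&\theta\end{pmatrix}.
$$
Direct inversion gives $\kappa\le4/\theta$. For $|\omega|\le\alpha/2$, the upper right entry of $(J+i\omega D^{-1})^{-1}$ has modulus at least $1/\theta$. Formula (7) below gives $V\ge1/(2\pi\theta^2)\ge c\kappa^2$.

**Example 4 (the power $K$ is needed).** Let $\theta=4/V_0$, and let $L$ be the $K\times K$ shift with $Le_k=e_{k+1}$ and $Le_K=0$. Take $J=(\theta I-L)/2$, and take $D$ diagonal with $D_{k+1,k+1}=(2/\theta)^2D_{kk}$. Then $\kappa\ge\|J^{-1}\|\ge\theta^{-K}$.

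Put $Y=(\theta/2+i\omega D^{-1})^{-1}$. Since $D^{-1/2}LD^{1/2}=\theta L/2$,
$$
D^{-1/2}(J+i\omega D^{-1})^{-1}=\sum_{j\ge0}(\theta YL/4)^j\,D^{-1/2}Y,\qquad\|\theta YL/4\|\le\tfrac12 .
$$
Also $\frac1{2\pi}\int|D^{-1/2}Yv|^2d\omega=|v|^2/\theta$ and $\Pi_a/a\preceq D^{-1}$. By (7), $V\le4/\theta=V_0$.

## 5 Analysis

We outline the two main arguments here. Full proofs are in the appendices.

### 5.1 Proof Outline of Theorem 3.2

For a general $D$ there are no natural fast and slow coordinates. We use the Kalman–Yakubovich–Popov lemma instead. It gives a Lyapunov matrix $M$, comparable to $D^{-1}$, such that $MD$ is bounded and $MDJ$ is strongly monotone. This proves (2).

The usual Poisson-equation correction [3] turns Markovian noise into a martingale difference plus an $O(\beta)$ remainder. Bounding that remainder directly gives a slow variance of $O(\alpha+\beta^2)$. We instead solve a quadratic version of the Poisson equation, in the spirit of Chang's decoupling transformation [4], which leaves no remainder. The corrected iterate is exactly an autoregression with martingale-difference innovations. Its transfer function is $D(D+|\omega|)^{-1}$ times a matrix of norm $O(\kappa)$, and integrating over frequencies gives (3).

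### 5.2 Proof Outline of Theorem 3.4

A variance bound controls the resolvent only away from the imaginary axis, and only weakly on fast coordinates. Given an approximate null vector $u$ of $J+sD^{-1}$, we move $s$ to the right by a small multiple of a stepsize $a$. We then repair $u$, changing mainly its components slower than $a$. This bounds the mass of $u$ at timescale $a$ by $CV$ times the sum of the residual and the mass at slower timescales. Induction over the $K$ timescales proves part 1.

For parts 3 and 4, we turn an approximate null vector into a real destabilizing perturbation of rank at most two. We then realize such a perturbation through the one-step correlations of a 16-state chain.

## Appendix A. Technical Lemmas

Write $A(\xi):=J+W(\xi)$. For a bounded vector- or matrix-valued function $F$ of $\xi$, set $\mathcal RF:=\sum_{n\ge0}(P^nF-\pi F)$. Then
$$
\|\mathcal RF\|_\infty\le\tau\|F\|_\infty,\qquad \pi\mathcal RF=0,\qquad (I-P)\mathcal RF=F-\pi F .
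$$
We abbreviate $\hat F:=\mathcal RF$. Products of functions of $\xi$ are pointwise.

**Lemma A.1.** *Let $\|J'\|\le2$ and $\kappa(J',D)\le2\kappa<\infty$. Put $G_{J'}(\omega):=(J'+i\omega D^{-1})^{-1}$ and $R(\omega):=D(D+|\omega|)^{-1}$. Then $G_{J'}=RN_{J'}$ with $\|N_{J'}(\omega)\|\le7\kappa$, and*
$$
\Sigma_{J'}(\Gamma)=\frac1{2\pi}\int_{\mathbb R}G_{J'}\Gamma G_{J'}^*\,d\omega,\qquad\frac1{2\pi}\int_{\mathbb R}R^2\,d\omega=\frac D\pi. \tag{7}
$$
*For $\Gamma\succeq0$,*
$$
\Sigma_{J'}(\Gamma)\preceq16\kappa^2\|\Gamma\|D,\qquad \operatorname{Tr}(\Pi_a\Sigma_{J'}(\Gamma))\le16\kappa^2a\operatorname{Tr}\Gamma,\qquad \Sigma_J(\Gamma)\succeq\frac{\lambda_{\min}(\Gamma)}{4\pi}D .
$$

**Lemma A.2.** *Let $\kappa<\infty$ and $\mu:=1/(2\kappa^2)$. There is a real symmetric $M$ with $\mu D^{-1}\preceq M\preceq2D^{-1}$ such that $T:=MD$ satisfies $\|T\|\le2$ and $z^\top TJz\ge\mu|z|^2$ for all $z$.*

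**Lemma A.3.** *Let $\beta\tau\le1/10$. There are functions $H,h$ with $\pi H=0$, $\pi h=0$ and*
$$
\|H\|_\infty\le2\tau,\quad\|h\|_\infty\le2\tau\sigma,\quad\|H-\hat W\|_\infty\le8\beta\tau^2,\quad\|h-\hat\varepsilon\|_\infty\le6\beta\tau^2\sigma,
$$
*for which the following holds. Define $\bar J:=J-\pi[(PH)DA]$ and $\bar\varepsilon:=-\pi[(PH)D\varepsilon]$. Along a run, define $f_t:=H(\xi_t)z_t+h(\xi_t)$ and $w_t:=z_t-Df_t$. Then*
$$
f_t-\mathbb E[f_{t+1}\mid\mathcal F_t]=A(\xi_t)z_t+\varepsilon(\xi_t)-\bar Jw_t-\bar\varepsilon. \tag{8}
$$
*With $m_{t+1}:=f_{t+1}-\mathbb E[f_{t+1}\mid\mathcal F_t]$, it follows that*
$$
w_{t+1}=w_t-D(\bar Jw_t+\bar\varepsilon+m_{t+1}). \tag{9}
$$

**Lemma A.4.** *(i) If $(f_t)$ is stationary, adapted and square-integrable, then*
$$
\mathbb E\big|f_{t+1}-\mathbb E[f_{t+1}\mid\mathcal F_t]\big|^2\le2\|f_t\|_{L^2}\,\big\|f_t-\mathbb E[f_{t+1}\mid\mathcal F_t]\big\|_{L^2}.
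$$
*(ii) Let a square-integrable stationary process $w$ satisfy a recursion of the form (9), with matrix $J'$ and centered, uncorrelated innovations of covariance $\Gamma$. Suppose $\tilde G(\omega):=(J'+(e^{i\omega}-1)D^{-1})^{-1}$ exists for all $\omega$. Then*
$$
\frac1n\operatorname{Tr}\mathbb V\Big(\sum_{t=0}^{n-1}w_t\Big)=\frac1{2\pi}\int_{-\pi}^\pi\Lambda_n\operatorname{Tr}(\tilde G\Gamma\tilde G^*)\,d\omega,\qquad\Lambda_n(\omega):=\frac{\sin^2(n\omega/2)}{n\sin^2(\omega/2)}.
$$

**Lemma A.5.** *If every sign noise admits a stationary run, then $I-DJ$ has spectral radius less than $1$, and so $-DJ$ is Hurwitz. If $-DJ$ is Hurwitz, a stationary run for the sign noise in direction $v$ satisfies $\mathbb V(z_0)\succeq\Sigma_J(vv^\top)$.*

**Lemma A.6.** *Let $\kappa<\infty$. There are $u\in\mathbb C^d\setminus\{0\}$ and $s$ with $\operatorname{Re}s\ge0$ and $|s|\le2\beta$ such that the following holds. For each $\lambda\in\{1,1+s\}$, some real matrix $E_\lambda$ of rank at most two satisfies*
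$$
E_\lambda u=\lambda(J+sD^{-1})u,\qquad\|E_\lambda\|\le4|\lambda|\kappa^{-1/2}.
$$

**Lemma A.7.** *Let $D=\operatorname{diag}(D_1,D_2)$, and suppose $k_y:=\kappa(J_{22},D_2)$ and $k_x:=\kappa(\Delta,D_1)$ are finite. If $\|D_1\|\|D_2^{-1}\|\le1/(8k_xk_y^3)$, then $\kappa(J,D)\le6k_xk_y^2$.*

## Appendix B. Proof of Main Theorems

### B.1 Proof of Theorem 3.2

Put $\gamma:=\kappa^2\tau\beta\le c$.

**Step 1: forgetting and stationarity.** Take $M,T,\mu$ from Lemma A.2, and define
$$
\phi(z,\xi):=z^\top T\big(\hat W(\xi)z+\hat\varepsilon(\xi)\big),\qquad\Phi_t:=z_t^\top Mz_t-2\phi(z_t,\xi_t).
$$
Let $g_t:=A(\xi_t)z_t+\varepsilon(\xi_t)$, so that $|g_t|\le2(|z_t|+\sigma)$. We have
$$
\begin{aligned}
z_{t+1}^\top Mz_{t+1}&=z_t^\top Mz_t-2z_t^\top Tg_t+g_t^\top DTg_t,\\
\mathbb E[\phi(z_t,\xi_{t+1})\mid\mathcal F_t]&=\phi(z_t,\xi_t)-z_t^\top T(g_t-Jz_t),\\
|\phi(z_{t+1},\xi_{t+1})-\phi(z_t,\xi_{t+1})|&\le C\beta\tau(|z_t|+\sigma)^2 .
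\end{aligned}
$$
Combining these and taking $c$ small gives
$$
\begin{aligned}
\mathbb E[\Phi_{t+1}\mid\mathcal F_t]&\le\Phi_t-2z_t^\top TJz_t+C\beta\tau(|z_t|+\sigma)^2\\
&\le\Phi_t-\mu|z_t|^2+C\beta\tau\sigma^2.
\end{aligned} \tag{10}
$$

The difference of two runs is a run with $\varepsilon=0$ and $\sigma=0$. For such a run, $|2\phi|\le4\beta\tau|z_t|^2_{D^{-1}}$, and hence
$$
\tfrac\mu2|z_t|_{D^{-1}}^2\le\Phi_t\le3|z_t|^2_{D^{-1}}\le3|z_t|^2/\alpha.
$$
Thus $\mathbb E\Phi_{t+1}\le(1-\mu\alpha/3)\mathbb E\Phi_t$, which proves (2).

Now start runs from $0$ at times $-n$. Two consecutive ones differ by at most $\beta\sigma$ at time $-n$. By (2), they converge in $L^2$ at each fixed time, and the limit is a stationary run. Uniqueness also follows from (2).

From now on $z$ denotes the stationary run. Taking expectations in (10) gives
$$
\mathbb E|z_t|^2\le C\gamma\sigma^2\le\sigma^2. \tag{11}
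$$

**Step 2: the corrected process.** Apply Lemma A.3. Since $\|\bar J-J\|\le4\beta\tau\le1/(2\kappa)$, we have $\|\bar J\|\le2$, and a Neumann series gives $\kappa(\bar J,D)\le2\kappa$. By (11),
$$
\|f_t\|_{L^2}\le4\tau\sigma,\qquad\|w_t\|_{L^2}\le C\sqrt\gamma\,\sigma.
$$
The right side of (8) has $L^2$ norm at most $C\sigma$. By Lemma A.4(i), the covariance $\Gamma:=\mathbb V(m_t)$ satisfies $\operatorname{Tr}\Gamma\le C\tau\sigma^2$.

Taking covariances in (9) gives
$$
\mathbb V(w_0)=\Sigma_{\bar J}(\tilde\Gamma),\qquad\tilde\Gamma:=\Gamma+\bar J\,\mathbb V(w_0)\bar J^\top,\qquad\operatorname{Tr}\tilde\Gamma\le C\tau\sigma^2 . \tag{12}
$$

**Step 3: variance.** Lemma A.1 and (12) give both bounds in (3) for $w_0$. For the correction $z_0-w_0=Df_0$,
$$
\mathbb V(Df_0)\preceq16\tau^2\sigma^2\beta D,\qquad\mathbb E|\Pi_aDf_0|^2\le16\tau^2\sigma^2\beta a .
$$
Since $\beta\tau\le1$, (3) follows.

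**Step 4: the leading covariance.** Let $m^0_{t+1}:=\hat\varepsilon(\xi_{t+1})-P\hat\varepsilon(\xi_t)$. Its partial sums differ from those of $\varepsilon(\xi_t)$ by a bounded amount, so $\mathbb V(m_t^0)=\Gamma_0$. Lemma A.4(i) gives $\operatorname{Tr}\Gamma_0\le2\tau\sigma^2$. Moreover,
$$
\|m_t-m^0_t\|_{L^2}\le\|f_t-\hat\varepsilon(\xi_t)\|_{L^2}\le C\tau\sigma\sqrt\gamma .
$$
Together with $\mathbb E|w_0|^2\le C\gamma\sigma^2$, this gives $\|\tilde\Gamma-\Gamma_0\|\le C\tau^{3/2}\sigma^2\sqrt\gamma$.

The resolvent identity gives $N_{\bar J}-N_J=N_J(J-\bar J)G_{\bar J}$, which has norm at most $C\gamma$. Hence, for every $\omega$,
$$
\|N_{\bar J}\tilde\Gamma N_{\bar J}^*-N_J\Gamma_0N_J^*\|\le C\kappa^2\tau^{3/2}\sigma^2\sqrt\gamma=C\kappa^3\tau^2\sigma^2\sqrt\beta .
$$
Multiply this Hermitian difference by $R$ on both sides and integrate using (7). This proves (5) with $w_0$ in place of $z_0$.

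Finally, $D^{-1/2}z_0=D^{-1/2}w_0+D^{1/2}f_0$. By Step 3 and Cauchy–Schwarz, the second term changes the covariance by at most $C\kappa\tau^{3/2}\sigma^2\sqrt\beta$ in operator norm. This proves (5).

**Step 5: bias.** Call $\psi_t=F(\xi_t)z_t+F_0(\xi_t)$ *admissible* if $\|F\|_\infty\le1$ and $\|F_0\|_\infty\le\sigma$. Put $\hat\psi_t:=\hat F(\xi_t)z_t+\hat F_0(\xi_t)$. The Poisson equation gives
$$
\psi_t=(\pi F)z_t+\pi F_0-r_t+\hat\psi_t-\mathbb E[\hat\psi_{t+1}\mid\mathcal F_t],\qquad r_t:=(P\hat F)(\xi_t)Dg_t . \tag{13}
$$
The process $r_t/(2\beta\tau)$ is again admissible.

Apply (13) to $f_t/(2\tau)$ and take expectations. Since $\pi H=0$ and $\pi h=0$, we obtain $|\mathbb Ef_t|\le C\beta\tau^2\sigma$. By (9),
$$
\mathbb Ez_0=\bar J^{-1}\pi[(PH)D\varepsilon]+D\,\mathbb Ef_0.
$$
On the other hand, $B(D)=J^{-1}\pi[(P\hat W)D\varepsilon]$. The bounds $\|\bar J^{-1}-J^{-1}\|\le8\kappa^2\beta\tau$ and $\|H-\hat W\|_\infty\le8\beta\tau^2$ now give (6).

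**Step 6: averaging.** Let $s=e^{i\omega}-1$ with $|\omega|\le\pi$. We claim that $\|(\bar J+sD^{-1})^{-1}\|\le2\kappa$. If $|s|\ge3\beta$, the smallest singular value of $\bar J+sD^{-1}$ is at least $|s|/\beta-2\ge1$. Otherwise,
$$
e^{-i\omega/2}(\bar J+sD^{-1})=J+2i\sin(\omega/2)D^{-1}+E,\qquad\|E\|\le4\beta\tau+3\beta\le\frac1{2\kappa},
$$
and the claim follows from the definition of $\kappa$.

The kernel $\Lambda_n$ has mean $1$, so Lemma A.4(ii) gives
$$
\Big\|\sum_{t=0}^{n-1}(w_t-\mathbb Ew_t)\Big\|_{L^2}\le C\kappa\sigma\sqrt{\tau n}.
$$
Let $Z_n$ be the same norm for $z$. Let $S_n<\infty$ be its supremum over admissible $\psi$. Since $z=w+Df$,
$$
Z_n\le C\kappa\sigma\sqrt{\tau n}+2\beta\tau S_n .
$$

Next, sum (13) over $t$. Its last two terms give $\hat\psi_0-\hat\psi_n$ plus a martingale. We have $\|\hat\psi_t\|_{L^2}\le2\tau\sigma$. By (13) and Lemma A.4(i), the martingale increments have second moment at most $C\tau\sigma^2$. Hence, for $n\ge\tau$,
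$$
S_n\le Z_n+2\beta\tau S_n+C\sigma\sqrt{\tau n}.
$$
The last two inequalities give $Z_n\le C\kappa\sigma\sqrt{\tau n}$. For $n<\tau$, (11) gives $Z_n\le n\sigma\le\sigma\sqrt{\tau n}$. This proves (4). ∎

### B.2 Proof of Corollary 3.3

Compare each run with the stationary run for the same stepsize. By (2) and (11), their mean squared distance is at most $C\mathcal E$ for $t\ge t_0$. Now apply (4) and (6), using $|B(D)|\le\kappa\tau\beta\sigma$ and $2B(D)-B(2D)=0$. ∎

### B.3 Proof of Theorem 3.4

**Part 1.** We have
$$
\Sigma_J(vv^\top)=\int_0^\infty e^{-tDJ}Dvv^\top De^{-tJ^\top D}dt.
$$
So $\int_0^\infty|\Pi_ae^{-tDJ}Dv|^2dt\le aV_0|v|^2$ for real $v$. The same holds for complex $v$, by adding real and imaginary parts. The Laplace transform of $e^{-tDJ}Dv$ is $(J+s'D^{-1})^{-1}v$. For $\operatorname{Re}s'>0$, Cauchy–Schwarz therefore gives
$$
\big|\Pi_a(J+s'D^{-1})^{-1}v\big|\le\sqrt{\frac{aV_0}{2\operatorname{Re}s'}}\;|v| . \tag{14}
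$$

Fix $s$ with $\operatorname{Re}s\ge0$ and a unit vector $u\in\mathbb C^d$. Put
$$
r:=(J+sD^{-1})u,\qquad\delta:=|r|,\qquad p(a):=|\Pi_au|.
$$
Fix $a>0$, and set $\eta:=1/(42^2V_0)$, $s':=s+\eta a$ and $y:=\eta a(D+s')^{-1}u$. Since $s'D^{-1}y=\eta aD^{-1}u-y$,
$$
(J+s'D^{-1})(u-y)=r+(I-J)y .
$$
Applying (14) at level $2^ja$, for $j\ge0$, gives
$$
p(2^ja)\le|y|+\sqrt{2^jV_0/(2\eta)}\,(\delta+2|y|).
$$
Therefore
$$
q:=\sup_{j\ge0}2^{-j/2}p(2^ja)\le42V_0(\delta+3|y|).
$$

To bound $y$, split the spectrum of $D$ into $(0,a/2]$ and the intervals $(2^{j-1}a,2^ja]$, $j\ge0$. The multiplier $\eta a(D+s')^{-1}$ has modulus at most $1$ on the first piece, and at most $2^{1-j}\eta$ on the $j$th interval. Thus
$$
|y|\le p(a/2)+2\eta q\sum_{j\ge0}2^{-j/2}\le p(a/2)+7\eta q .
$$
Since $42V_0\cdot21\eta=1/2$, we obtain $p(a)\le q\le84V_0(\delta+3p(a/2))$. In particular,
$$
\delta+p(a)\le252V_0\,\big(\delta+p(a/2)\big).
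$$

Let $a$ run through the powers of two. We have $p(a)=0$ for small $a$ and $p(a)=1$ for large $a$. Also $p(a)=p(a/2)$ except for at most $K$ values of $a$. Hence $1\le(252V_0)^K\delta$. Since $s$ and $u$ were arbitrary, $\kappa\le(252V_0)^K$. Example 4 proves the second assertion.

**Part 2.** By Lemma A.5, the map $\lambda\mapsto(J+(\lambda-1)D^{-1})^{-1}$ is holomorphic on $|\lambda|\ge1$, and it vanishes at infinity. This region contains $1+s$ whenever $\operatorname{Re}s\ge0$. Let $\tilde G$ be as in Lemma A.4 with $J'=J$. The maximum principle gives
$$
g:=\max_\omega\|\tilde G(\omega)\|\ge\kappa\ge1.
$$
Choose $\omega_0\in[0,\pi]$ and a unit $v\in\mathbb C^d$ with $|\tilde G(\omega_0)v|=g$. Applying the hypothesis and Lemma A.4(ii) to the real and imaginary parts of $v$ gives
$$
\frac1{2\pi}\int_{-\pi}^\pi\Lambda_n|\tilde Gv|^2d\omega\le2C_0\qquad\text{for all }n .
$$
If $\omega_0=0$, letting $n\to\infty$ gives $g\le g^2\le2C_0$.

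Suppose $\omega_0>0$. Then
$$
\|\tilde G(\omega_0)D^{-1}\|\le\frac{1+g}{|e^{i\omega_0}-1|}\le\frac{\pi g}{\omega_0}.
$$
The resolvent identity gives $g\le(1+\pi g|\omega-\omega_0|/\omega_0)\,|\tilde G(\omega)v|$. So $|\tilde Gv|\ge g/2$ on $[\omega_0-\omega_0/(\pi g),\omega_0]$.

For $n=\lfloor\pi/\omega_0\rfloor$, we have $\Lambda_n\ge4n/\pi^2\ge2/(\pi\omega_0)$ on this interval. Hence $2C_0\ge g/(4\pi^3)$, and $\kappa\le8\pi^3C_0\le250C_0$.

**Part 3.** Take $E=E_1$ in Lemma A.6. Then $-D(J-E)u=su$ with $\operatorname{Re}s\ge0$.

**Part 4.** Take $\lambda=1+s$ and $E=E_\lambda$ in Lemma A.6. Then $1\le|\lambda|\le3$ and $\|E\|\le12\kappa^{-1/2}\le\beta/16$. By the singular value decomposition, $E=\sum_{i=1}^2p_iq_i^\top$ with $|p_i|,|q_i|\le\sqrt\beta/4$.

Let $e$ be a unit eigenvector of $D$ with eigenvalue $\beta$, and put
$$
U_i:=\beta^{-1/2}eq_i^\top,\qquad U_i':=\beta^{-1/2}p_ie^\top,\qquad\text{so that}\quad\sum_iU_i'DU_i=E .
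$$
Let $\zeta_t=(\zeta_t^1,\zeta_t^2)$ consist of independent uniform signs. Define $\xi_t:=(\zeta_t,\zeta_{t-1})$, $\varepsilon:=0$, and
$$
W(\xi_t):=\sum_{i=1}^2\big(\zeta_t^iU_i+\zeta_{t-1}^iU_i'\big).
$$
Then $\|W\|_\infty\le1$ and $\pi W=0$. Since $P^2(\xi,\cdot)=\pi$, we have $\tau\le4$.

Start from $z_0=a_0+\sum_i\zeta_{-1}^ib_0^i$, with deterministic real vectors $a_0,b_0^i$. Then $z_t$ is independent of $\zeta_t$. So $a_t:=\mathbb Ez_t$ and $b_t^i:=\mathbb E[\zeta^i_{t-1}z_t]$ satisfy
$$
a_{t+1}=(I-DJ)a_t-D\sum_iU_i'b_t^i,\qquad b^i_{t+1}=-DU_ia_t .
$$
Because $DEu=\lambda(DJ+s)u$, this real linear system has the complex solution
$$
a_t=\lambda^tu,\qquad b_t^i=-\lambda^{t-1}DU_iu.
$$
Its real and imaginary parts both come from runs. Since $|\lambda|\ge1$, at least one of them has $a_t\not\to0$. Compare that run with $z'\equiv0$. ∎

### B.4 Proof of Theorem 3.1

Assume (b), and let $\kappa_0$ be the supremum. If $\|E\|<1/\kappa_0$, then $J+E+sD^{-1}$ is invertible for all $D\in\mathcal D$ and $\operatorname{Re}s\ge0$. This gives (a). Theorem 3.2 gives (c), (d) and (e).

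Conversely, (a) implies (b) by Theorem 3.4(3).

For the remaining implications, take $\tau_0=4$ and decrease $\beta_0$ so that $\beta_0\le1$. By scale invariance, it suffices to bound $\kappa$ over those $D\in\mathcal D$ with $\beta=\beta_0$.

- If (c) holds for sign noises, Lemma A.5 shows that $-DJ$ is Hurwitz and $V(J,D)\le C_0$. Theorem 3.4(1) gives $\kappa\le(252\max\{C_0,1\})^d$.
- If (d) holds for sign noises, Lemma A.5 and Theorem 3.4(2) give $\kappa\le250C_0$.
- If (e) holds, the case $W=0$ shows that $(I-DJ)^t\to0$, so $-DJ$ is Hurwitz. Theorem 3.4(4) then forces $\kappa\le(200/\beta_0)^2$. ∎

### B.5 Proof of Corollary 3.5

If (H) holds, Lemma A.7 gives (b) on some $\mathcal D_\rho$.

Conversely, suppose $|(J+sD^{-1})u|\ge|u|/\kappa_0$ for $D=\operatorname{diag}(\theta I,I)$, all small $\theta$, all $u$, and all $\operatorname{Re}s\ge0$. Fix $p$ with $\operatorname{Re}p>0$.

Take $s=p$ and $u=(-\theta J_{12}y/p,\ y)$, and let $\theta\to0$. This gives $|(J_{22}+p)y|\ge|y|/\kappa_0$. By continuity the same holds for $\operatorname{Re}p\ge0$, so $-J_{22}$ is Hurwitz.

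Next take $s=\theta p$ and $u=(x,\,-J_{22}^{-1}J_{21}x)$, and let $\theta\to0$. This gives $|(\Delta+p)x|\ge|x|/\kappa_0$, so $-\Delta$ is Hurwitz as well.

For the last assertion, let $e_1,\dots,e_d$ be the coordinate vectors, and put
$$
\varphi_i(\theta):=\operatorname{Tr}\big(D^{-1}\Sigma_J(e_ie_i^\top)\big).
$$
This depends only on $\theta=\alpha/\beta\in(0,\rho]$. It is nonnegative, and it is rational in $\theta$ by Cramer's rule. Also $V(J,D)\le\sum_i\varphi_i(\theta)$.

If no $\varphi_i$ had a pole at $0$, Theorem 3.4(1) would bound $\kappa$ for small $\theta$, and (H) would hold. So some $\varphi_i(\theta)$ is at least $c_J/\theta$ for all small $\theta$. Now apply Lemma A.5 with $v=e_i$. ∎

## Appendix C. Proof of Technical Lemmas

### C.1 Proof of Lemma A.1

The Fourier transform of $e^{-tDJ'}D\,\mathbf 1_{t\ge0}$ is $G_{J'}$. Plancherel's theorem gives the first identity in (7), and the second is a scalar integral.

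Since $i\omega D^{-1}G_{J'}=I-J'G_{J'}$, the matrix $N_{J'}=(I+|\omega|D^{-1})G_{J'}$ has norm at most $2\kappa+1+4\kappa\le7\kappa$. Hence
$$
G_{J'}\Gamma G_{J'}^*\preceq49\kappa^2\|\Gamma\|R^2,\qquad\operatorname{Tr}(\Pi_aG_{J'}\Gamma G_{J'}^*)\le49\kappa^2\operatorname{Tr}\Gamma\cdot\frac{a^2}{(a+|\omega|)^2}.
$$
Integrating gives the upper bounds, since $49/\pi<16$.

For the lower bound, $N_J^{-1}=(J+i\omega D^{-1})R$ has norm at most $2$. So $G_JG_J^*\succeq R^2/4$, and we integrate again. ∎

### C.2 Proof of Lemma A.2

We use the following case of the Kalman–Yakubovich–Popov lemma [17, Theorem 1]. Let $(A_0,B_0)$ be a real controllable pair such that $A_0$ has no eigenvalue on the imaginary axis. Suppose $\|(i\omega-A_0)^{-1}B_0\|\le\kappa$ for all real $\omega$. Then some real symmetric $M$ satisfies
$$
2z^\top M(A_0z+B_0u)\le|u|^2-\kappa^{-2}|z|^2\qquad\text{for all real }z,u.
$$

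Take $A_0=-DJ$ and $B_0=D$. This pair is controllable because $D$ is invertible. With $T=MD$ and $u=T^\top z$, we obtain
$$
\kappa^{-2}|z|^2+|T^\top z|^2\le2z^\top TJz\le2|T^\top z|\,|z| .
$$
Thus $z^\top TJz\ge\mu|z|^2$, and all singular values of $T$ lie in $[\mu,2]$.

Since $-DJ$ is Hurwitz and $MDJ+J^\top DM\succ0$, Lyapunov's theorem gives $M\succ0$. Finally, $M^2=D^{-1}T^\top TD^{-1}$ lies between $\mu^2D^{-2}$ and $4D^{-2}$. The bounds on $M$ follow because the square root is operator monotone. ∎

### C.3 Proof of Lemma A.3

On the ball $\|H\|_\infty\le2\tau$, define
$$
J_H:=J-\pi[(PH)DA],\qquad\Psi(H):=\mathcal R\big[W-(PH)DA+J_HDH\big].
$$
Here $\|J_H\|\le1+4\beta\tau\le2$. So $\|\Psi(H)-\hat W\|_\infty\le8\beta\tau^2\le\tau$, and $\Psi$ maps the ball into itself. Its Lipschitz constant is at most $\tau(2\beta+2\beta+4\beta^2\tau)\le1/2$. Let $H$ be its fixed point, so that $\bar J=J_H$.

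The affine map $h\mapsto\mathcal R[\varepsilon-(PH)D\varepsilon+\bar JDh]$ has Lipschitz constant at most $1/5$. Its fixed point satisfies $\|h\|_\infty\le2\tau\sigma$, and hence $\|h-\hat\varepsilon\|_\infty\le6\beta\tau^2\sigma$. Both $H$ and $h$ lie in the range of $\mathcal R$, so they have mean zero.

Applying $I-P$ to the two fixed-point equations gives
$$
\begin{aligned}
H-PH+(PH)DA&=A-\bar J(I-DH),\\
h-Ph+(PH)D\varepsilon&=\varepsilon+\bar JDh-\bar\varepsilon .
\end{aligned}
$$
Since $z_{t+1}$ is $\mathcal F_t$-measurable,
$$
\mathbb E[f_{t+1}\mid\mathcal F_t]=(PH)\big(z_t-D(Az_t+\varepsilon)\big)+Ph,
$$
with all functions evaluated at $\xi_t$. Substituting the two identities gives (8). Combining (8) with (1) gives (9). ∎

### C.4 Proof of Lemma A.4

(i) Let $\bar f:=\mathbb E[f_{t+1}\mid\mathcal F_t]$. By orthogonality and stationarity, the left side equals $\|f_t\|_{L^2}^2-\|\bar f\|_{L^2}^2$. This is at most $2\|f_t\|_{L^2}\|f_t-\bar f\|_{L^2}$.

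(ii) The centered process satisfies $D^{-1}(w_{t+1}-w_t)+J'w_t=-m_{t+1}$. The symbol of this filter is invertible on the unit circle, so $w$ has spectral density $\tilde G\Gamma\tilde G^*/(2\pi)$. The formula follows from $|\sum_{t=0}^{n-1}e^{it\omega}|^2=n\Lambda_n(\omega)$. ∎

### C.5 Proof of Lemma A.5

In a stationary run with sign noise, $z_t$ is $\mathcal F_{t-1}$-measurable and hence independent of $\xi_t$. Its covariance $X_v$ satisfies
$$
X_v=(I-DJ)X_v(I-DJ)^\top+Dvv^\top D.
$$
Let $X$ be the sum of the $X_v$ over an orthonormal basis. If $u\ne0$ and $u^*(I-DJ)=\lambda u^*$, then
$$
(1-|\lambda|^2)\,u^*Xu=|Du|^2>0,
$$
so $|\lambda|<1$.

When $-DJ$ is Hurwitz, the equation for $X_v$ says that $X_v=\Sigma_J(vv^\top+JX_vJ^\top)$. This dominates $\Sigma_J(vv^\top)$. ∎

### C.6 Proof of Lemma A.6

Put $\delta:=1/\kappa\le1$. By the maximum principle and conjugation symmetry, there are $\omega\ge0$ and a unit vector $p+iq$, with $p,q$ real, such that
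$$
r:=(J+i\omega D^{-1})(p+iq)
$$
has norm $\delta$. After multiplying by a phase, we may assume $p\perp q$ and $|p|\ge|q|$. Also $\omega/\beta\le1+\delta\le2$.

If $|q|\ge\sqrt\delta$, take $s=i\omega$, $u=p+iq$ and
$$
E_\lambda:=\frac{\operatorname{Re}(\lambda r)\,p^\top}{|p|^2}+\frac{\operatorname{Im}(\lambda r)\,q^\top}{|q|^2}.
$$
Then $E_\lambda u=\lambda r$ and $\|E_\lambda\|\le|\lambda|\delta/|q|\le|\lambda|\sqrt\delta$.

If $|q|<\sqrt\delta$, take the real number $s=\omega$ and the real unit vector $u=p-q$. Then
$$
r':=(J+\omega D^{-1})u=\operatorname{Re}r+\operatorname{Im}r-2Jq,\qquad|r'|\le\sqrt2\,\delta+2\sqrt\delta\le4\sqrt\delta .
$$
Both values of $\lambda$ are now real, and $E_\lambda:=\lambda r'u^\top$ has the required properties. ∎

### C.7 Proof of Lemma A.7

We have $k_y\ge1$ and $\|\Delta\|\le2k_y$, and hence $2k_xk_y\ge1$. For $\operatorname{Re}s\ge0$, put
$$
Y:=(J_{22}+sD_2^{-1})^{-1},\qquad X:=(\Delta+sD_1^{-1})^{-1}.
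$$
The Schur complement of the lower right block of $J+sD^{-1}$ is
$$
S=X^{-1}+sJ_{12}J_{22}^{-1}D_2^{-1}YJ_{21}.
$$
Since $sX=D_1(I-\Delta X)$, we have $\|sX\|\le4k_xk_y\|D_1\|$. Thus
$$
\|XS-I\|\le4k_xk_y^3\|D_1\|\|D_2^{-1}\|\le\tfrac12,
$$
and $\|S^{-1}\|\le2k_x$. The block inversion formula gives
$$
\|(J+sD^{-1})^{-1}\|\le k_y+2k_x(1+k_y^2)\le6k_xk_y^2 .\qquad∎
$$
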